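# AUC at a Fixed Error Rate: All Moments, ROC Dominance, and Limit Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortes and Mohri computed the mean and the variance of the *area under an ROC curve* (AUC) over all classifications of $m$ positive and $n$ negative examples with $k$ errors. We extend their analysis from two moments to the whole distribution, for all $m$, $n$ and $k$. Every moment has a closed form involving a single ratio of binomial sums. The monotonicity that they observed for the mean holds for the entire ROC curve: the random classifications can be coupled so that a curve with fewer errors is never below a curve with more. Finally, let $\kappa=\min(m,n,k,m+n-k)$ and $\Lambda=\kappa(1-2\kappa/(m+n))^2$. We prove that the standardized AUC is within Kolmogorov distance $O(\Lambda^{-1/2})$ of the normal law, with an absolute constant and an optimal exponent. It is asymptotically normal if and only if $\Lambda\to\infty$, and we determine all the other limit laws.

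## 1 Motivation

A classifier is often trained to make few errors and then judged by its ranking. It is therefore useful to know what the number of errors says about the ranking. Cortes and Mohri [4] studied this question by giving the same probability to all classifications with $k$ errors. Their main result is an exact expression of the mean and of the variance of the AUC. They later simplified the variance and derived confidence intervals from it [5]. These two papers are the closest earlier work.¹

Several questions remain. The closed form of the mean in [4] can fail when $k$ exceeds the size of the smaller class, which is common with uneven classes.² The increase of the mean with the accuracy is observed there from the formula and its plot. It says nothing about the probability of exceeding a given AUC, or about other ranking criteria. Two moments also do not tell us when a normal approximation is valid. The classical theorem of Mann and Whitney [10] does not settle this, because the position of the threshold is random.

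We answer these questions in turn. Section 3 gives all the moments for every $k$. Section 4 shows that the ROC curves are stochastically ordered by the number of errors. Section 5 gives a uniform Berry–Esseen bound and the complete list of limit laws. The first two moments for $k\le\min(m,n)$ are those of [4, 5]. To our knowledge, the propositions below are otherwise new.

## 2 Definitions and properties of the model

Let $N=m+n$. A *ranking* is a word $w$ with $m$ letters $+$ and $n$ letters $-$, listed from the highest score to the lowest. We identify it with the path $S_0=0,S_1,\ldots,S_N=m-n$ of its partial sums. Its AUC is $A=U/(mn)$, where $U$ counts the pairs in which a $+$ precedes a $-$.

A *classification* is a ranking together with a threshold $t\in\{0,\ldots,N\}$. The first $t$ examples are classified as positive, so there are $m-S_t$ errors. As in [4], all classifications with $k$ errors are equiprobable, and $\langle\cdot\rangle$ denotes the average over them. Put

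$$a=|m-k|,\quad b=|n-k|,\quad D=a+b,\quad \kappa=\frac{N-D}{2}=\min(m,n,k,N-k).$$

The two class counts differ by $a$ above the threshold and by $b$ below it. Let $x$ be the smaller count above, and $y$ the smaller count below. The two regions then have sizes $t=a+2x$ and $s=b+2y$, with $x+y=\kappa$. For $0\le x\le\kappa$, the number of classifications is

$$Z_x=\binom tx\binom sy. \tag{1}$$

We write $\langle\cdot\rangle_x$ for the average at fixed $x$.

We will use two symmetries. *Reversal* of the word exchanges $k$ with $N-k$ and $A$ with $1-A$. *Transposition*, that is reversal followed by a change of all signs, exchanges $m$ with $n$ and preserves $k$ and $A$. Both send the threshold $t$ to $N-t$.

The first lemma combines the decomposition used in [4] with the classical law of the Mann–Whitney statistic. Let $\operatorname{sinc}\theta=(\sin\theta)/\theta$.

**Lemma 1** *For a fixed $x$, $U=u(x)+W$, where $W$ has mean zero and variance $v(x)$, with*

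$$u(x)=\frac{mn}{2}+\frac{(m-k)s+(n-k)t}{4},\qquad v(x)=\frac{x(a+x)(t+1)+y(b+y)(s+1)}{12}. \tag{2}$$

*Each moment of $W$ is a polynomial in $a,b,x,y$ with rational coefficients. For $|\theta|\le1/N$,*

$$\left|\langle e^{i\theta W}\rangle_x-e^{-v(x)\theta^2/2}\right|\le v(x)N^2\theta^4e^{-v(x)\theta^2/2}. \tag{3}$$

*Proof.* Above the threshold there are $P=(t+m-k)/2$ positive and $Q=t-P$ negative examples. Pairs in distinct regions contribute $P(n-Q)$ to $U$. The two regions contribute independent Mann–Whitney statistics with means $PQ/2$ and $(m-P)(n-Q)/2$. These three terms add up to $u(x)$.

The generating polynomial of a Mann–Whitney statistic is a Gaussian binomial coefficient [2, Ch. 3]. Hence, wherever the denominators are non-zero,

$$\langle e^{i\theta W}\rangle_x=\prod_{l=1}^{x}\frac{\operatorname{sinc}((t-x+l)\theta/2)}{\operatorname{sinc}(l\theta/2)}\ \prod_{l=1}^{y}\frac{\operatorname{sinc}((s-y+l)\theta/2)}{\operatorname{sinc}(l\theta/2)}. \tag{4}$$

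For $|\theta|\le 1/N$, the logarithm of Eq. (4) is $-\sum_{j\ge1}c_jv_j\theta^{2j}$, where $c_j=\zeta(2j)/(j(2\pi)^{2j})$ is rational and

$$v_j=\sum_{l=1}^x\left[(t-x+l)^{2j}-l^{2j}\right]+\sum_{l=1}^y\left[(s-y+l)^{2j}-l^{2j}\right].$$

These power sums are polynomials, so the cumulants and the moments of $W$ are polynomials too. We have $c_1=1/24$, $v_1=12v(x)$ and $0\le v_j\le jN^{2j-2}v_1$. The sum of the terms with $j\ge2$ therefore lies between $0$ and $v(x)N^2\theta^4$, which gives Eq. (3). □

## 3 The Moments of the AUC

By Lemma 1, it is enough to compute the moments of the threshold. Define

$$Z(N,k)=\sum_{l=0}^k\binom Nl,\qquad \rho=\frac{(N+1)\binom N\kappa}{Z(N+1,\kappa)}-D.$$

Starting from $\rho_0=1$, $\rho_1=\rho$ and $R_0=1$, define numbers $\rho_j$ and polynomials $R_j(r)$ by

$$(j+2)\rho_{j+2}=(N+j+2)\rho_j-D\rho_{j+1},\qquad R_{j+1}=r(a+r)R_j+r(r^2-1)R_j'. \tag{5}$$

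Let $\mathcal L$ be the linear form on polynomials with $\mathcal L(r^j)=\rho_j$.

**Lemma 2** *There are $Z(N+1,\kappa)$ classifications with $k$ errors, and $\langle(t+1)^j\rangle=\mathcal L(R_j)$ for all $j\ge0$. The first two moments of $t-s$ are*

$$M_1=(a-b)\rho,\qquad M_2=\tfrac12\left(N+2+(a-b)^2\right)(N+2-D\rho)-(N+2). \tag{6}$$

*Proof.* Let $r=(1-4z)^{-1/2}$, and let $C=2r/(1+r)$ be the generating function of the Catalan numbers. We use the classical identity $\sum_x\binom{a+2x}{x}z^x=C^ar$ [9, §5.4]. By Eq. (1), the number of classifications is $Z=[z^\kappa]C^Dr^2$. Since $r=C/(1-zC^2)$,

$$Z=\sum_{l=0}^\kappa[z^{\kappa-l}]\,C^{D+1+2l}r=\sum_{l=0}^{\kappa}\binom{N+1}{\kappa-l}.$$

For $\kappa=k$, this is identity (15) of [4].

Next, $2z\,r'=r(r^2-1)$ and $2z\,C'=(r-1)C$. Apply $2z\,d/dz$ to $C^Dr^{j+2}$ and extract the coefficient of $z^\kappa$. The numbers $\tilde\rho_j=Z^{-1}[z^\kappa]C^Dr^{j+2}$ then satisfy

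$$2\kappa\tilde\rho_j=D(\tilde\rho_{j+1}-\tilde\rho_j)+(j+2)(\tilde\rho_{j+2}-\tilde\rho_j),\qquad j\ge-1.$$

As $\tilde\rho_{-1}=\binom N\kappa/Z$ and $\tilde\rho_0=1$, this gives $\tilde\rho_j=\rho_j$ for all $j\geq0$.

The operator $2z\,d/dz+a+1$ multiplies the coefficient of $z^x$ by $t+1$, and it maps $C^arR_j(r)$ to $C^arR_{j+1}(r)$. Multiplying by $C^br$ and extracting the coefficient of $z^\kappa$ proves $\langle(t+1)^j\rangle=\mathcal L(R_j)$.

The same argument applies to the second region. Thus $\langle t+1\rangle=a\rho+\rho_2$ and $\langle s+1\rangle=b\rho+\rho_2$, which gives $M_1$. Applied to both regions at once, it gives

$$4\langle(t+1)(s+1)\rangle=4(ab\rho_2+D\rho_3+\rho_4)=(N+2)(N+3)-\left(N+2+(a-b)^2\right)\rho_2,$$

where the last step uses Eq. (5). Subtracting this from $(N+2)^2$ yields $M_2$. □

**Proposition 1** *For each $j\ge1$, there are polynomials $P_j,Q_j$ in $m,n,k,a,b$, with rational coefficients, such that for all $m,n\ge1$ and $0\le k\le N$,*

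$$(mn)^j\langle A^j\rangle=P_j+Q_j\,\rho. \tag{7}$$

*In particular,*

$$\langle A\rangle=\frac12+\frac{N(N-2k)+(n-m)M_1}{8mn}, \tag{8}$$

$$\sigma^2(A)=\frac{3(n-m)^2(M_2-M_1^2)+(N+2)(N^2-2a^2-2b^2)+(3N+2)M_2-2(a^2-b^2)M_1}{192\,m^2n^2}. \tag{9}$$

*Proof.* By Lemma 1, $\langle U^j\rangle_x$ is a polynomial in $t+1$ with coefficients in $\mathbb Q[m,n,k,a,b]$. Its average is obtained by replacing each $(t+1)^l$ with $\mathcal L(R_l)$. By Eq. (5), each $\rho_l$ is an affine function of $\rho$ with coefficients in $\mathbb Q[N,D]$. This proves Eq. (7) and computes $P_j$ and $Q_j$.

With $\Delta=t-s$, Eq. (2) becomes

$$8u(x)=4mn+N(N-2k)+(n-m)\Delta,$$
$$192\,v(x)=(N+2)(N^2-2a^2-2b^2)+(3N+2)\Delta^2-2(a^2-b^2)\Delta.$$

Eqs. (8) and (9) follow from $\langle U\rangle=\langle u\rangle$ and $\sigma^2(U)=\sigma^2(u)+\langle v\rangle$. □

For example, when $m=k=1$ and $n=2$, the five classifications have AUC values $1,1,\frac12,\frac12,0$. Here $\rho=7/5$, and the formulas give the correct values $\langle A\rangle=3/5$ and $\sigma^2(A)=7/50$.

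For $m\le k\le n$, the quantity $\rho$ does not depend on $k$, and $a-b=2k-N$. The average AUC is thus exactly affine in the error rate over this whole range.

## 4 The Monotonicity of the ROC Curve

Write $w\succeq w'$ if $S_t(w)\ge S_t(w')$ for all $t$. This means that the ROC curve of $w$ is nowhere below that of $w'$. Transposition preserves this order and reversal reverses it.

For non-negative, non-zero weights $f,g$ on the rankings, write $f\unrhd g$ if

$$\frac{\sum Ff}{\sum f}\ge\frac{\sum Fg}{\sum g}\qquad\text{for every increasing function }F,$$

where the sums run over all rankings. By Strassen's theorem [12], this holds if and only if the two normalized laws have a coupling $(w,w')$ with $w\succeq w'$. Note that $f\unrhd g$ implies $f\unrhd f+g\unrhd g$.

Let $L_k(w)$ be the number of thresholds at which $w$ makes $k$ errors. The ranking of a random classification with $k$ errors has law proportional to $L_k$. Our goal is to prove $L_k\unrhd L_{k+1}$.

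An *excursion* at level $h$ is the part of a path between two consecutive visits to $h$. Let $\nu_h^+$ and $\nu_h^-$ count the excursions above and below $h$. Reflecting a marked lower excursion gives a marked upper excursion. This operation is bijective and raises the path, so

$$\sum F\,(\nu_h^+-\nu_h^-)\ge0\quad\text{for increasing }F,\text{ with equality for }F=1. \tag{10}$$

The hardest case is $m=n=k$, where we need a stronger form of Eq. (10). The proof replaces a size-biased excursion by a fresh path with the same endpoints. This move was suggested by the fragmentation operator of Dong, Goldschmidt and Martin [6].

**Lemma 3** *If $m=n\ge1$, then $\nu_0^+\unrhd1+\nu_0^-$.*

*Proof.* Drop the index $0$. Let $\nu=\nu^++\nu^-$ and $q=\binom{2m}{m}/\sum(1+\nu)$, so that $0<q<1$. We will show that, for increasing $F$,

$$\sum F\,\bigl(1-q(1+\nu)\bigr)\le\sum F\,(\nu^+-\nu^-). \tag{11}$$

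This can be rearranged in the two forms

$$2\sum F\nu^+\ge(1-q)\sum F(1+\nu),\qquad 2\sum F(1+\nu^-)\le(1+q)\sum F(1+\nu).$$

Both are equalities for $F=1$. Thus Eq. (11) implies $\nu^+\unrhd1+\nu\unrhd1+\nu^-$.

Call a word *balanced* if its sum is zero. A *frame* is a pair $(\alpha,\beta)$ of balanced words, possibly empty, of total length $2m-2j$ with $j\ge1$. Its *index* is $l=1+\nu(\alpha)+\nu(\beta)$. For a given frame, let $F^+$, $F^-$ and $F^0$ be the averages of $F(\alpha\gamma\beta)$ when $\gamma$ ranges over the upper excursions, the lower excursions and all balanced words of length $2j$. There are $E_j=\binom{2j}{j}/(4j-2)$ excursions of each sign.

The balanced words of length $2j$ form a distributive lattice, in which the lower excursions are a decreasing set. By the FKG inequality [8], increasing functions have non-negative covariance under the uniform law on such a lattice. Hence $F^0\ge F^-$. Also $F^+\ge F^-$, by reflection. For $\lambda\in[0,1]$, it follows that

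$$\lambda E_j(F^++F^--2F^0)\le E_j(F^+-F^-). \tag{12}$$

We take $\lambda=\varphi_l\,(2j-1)/(2m-l)$, where

$$\varphi_m=q,\qquad\varphi_{l-1}=q+\frac{2m-2l}{2m-l}\,\varphi_l\quad(1\le l\le m). \tag{13}$$

We first sum each side of Eq. (12) over all frames, and then check that $\lambda\in[0,1]$.

The right side sums to $\sum F(\nu^+-\nu^-)$. In a ranking with $l$ excursions, the numbers $2j-1$ attached to these excursions add up to $2m-l$. The terms $\lambda E_j(F^++F^-)$ therefore sum to $\sum F\varphi_\nu$. Finally,

$$2\lambda E_jF^0=\frac{\varphi_l}{2m-l}\sum_{\gamma\text{ balanced}}F(\alpha\gamma\beta),$$

and a ranking has exactly $l$ factorizations $\alpha\gamma\beta$ of index $l$, for each $1\le l\le\nu$. So the left side sums to

$$\sum F\left(\varphi_\nu-\sum_{l=1}^{\nu}\frac{l\varphi_l}{2m-l}\right)=\sum F\,(\varphi_0-q\nu), \tag{14}$$

where the equality follows from Eq. (13) by telescoping.

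For $F=1$, the left side of Eq. (12) vanishes for every frame. Hence $\sum(\varphi_0-q\nu)=0$, that is $\varphi_0=1-q$. The factor $(2m-2l)/(2m-l)$ decreases with $l$, so downward induction in Eq. (13) gives $0<\varphi_m\le\cdots\le\varphi_0<1$. Since $2j-1\le 2m-l$, we have $\lambda\in[0,1]$. Eqs. (12) and (14) now give Eq. (11). □

For $k\le\min(m,n)$, let $K_k(w)$ be the number of maximal intervals of thresholds at which $w$ makes at most $k$ errors. Set $K_{-1}=0$. The extreme thresholds make $m$ and $n$ errors, so each such interval begins and ends with exactly $k$ errors. Within it, two consecutive thresholds with $k$ errors enclose exactly one interval counted by $K_{k-1}$. Hence

$$L_k=K_k+K_{k-1},\qquad\sum K_k=Z(N,k). \tag{15}$$

The second identity follows from the first by Lemma 2, Pascal's rule and induction on $k$. Both are trivial if one class is empty.

**Lemma 4** *If $1\le k\le\min(m,n)$, then $K_{k-1}\unrhd K_k$.*

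*Proof.* We use induction on $N$. By transposition, we may assume $m\ge n$. If $k=m$, then $m=n$, $K_{k-1}=\nu_0^+$ and $K_k=1+\nu_0^-$, and Lemma 3 applies.

Suppose that $h=m-k\ge1$. The threshold $0$ makes more than $k$ errors. For $0\le j\le k$, it follows that

$$K_j(+w')=K_j(w'),\qquad K_j(-w')=K_{j-1}(w').$$

By Eq. (15), the odds of starting with $-$ under the weight $K_j$ are $Z(N-1,j-1)/Z(N-1,j)$. These odds are non-decreasing in $j$, because the partial sums of a log-concave sequence are log-concave. The first letters under $K_{k-1}$ and $K_k$ can therefore be coupled to be $(+,+)$, $(-,-)$ or $(+,-)$. In the first case, the induction hypothesis for $(m-1,n,k)$ couples the remaining letters. The second case occurs only if $k\ge2$, and we then use the hypothesis for $(m,n-1,k-1)$.

For the third case, take a word $w$ that starts with $-$ and reaches height $h$. Write $w=-\alpha\beta\gamma$, where $-\alpha$ ends at the first positive time at height $h-1$, and $-\alpha\beta$ ends at the first visit to $h$. Let $w^*=+\alpha\bar\beta\gamma$, where $\bar\beta$ is $\beta$ with its signs changed. In $w^*$, the prefix $+\alpha$ ends at the first visit to $h+1$, and $\bar\beta$ ends at the next visit to $h$. All paths end at height $m-n\le h$. So $w\mapsto w^*$ is a bijection onto the words that start with $+$ and reach $h+1$, and $w^*\succeq w$.

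Viewing $\gamma$ as a path started at height $h$, we have

$$K_k(w)=1+\nu_h^-(\gamma),\qquad K_{k-1}(w^*)=1+\nu_h^+(\gamma).$$

Match the two terms $1$ through $w\mapsto w^*$. Match the other terms by also reflecting a marked lower excursion of $\gamma$. This is a bijection between the two sets of words, counted with their weights, and it raises every path. It gives the required coupling. □

**Proposition 2** *For all $m,n\ge1$, there are random rankings*

$$w_0\succeq w_1\succeq\cdots\succeq w_N$$

*on one probability space such that $w_k$ is distributed as the ranking of a uniform classification with $k$ errors.*

*Proof.* Couplings of consecutive laws can be chained, so it suffices to prove $L_k\unrhd L_{k+1}$ for $0\le k<N$. By transposition, assume $m\le n$.

If $k<m$, Lemma 4 and Eq. (15) give

$$L_k=K_{k-1}+K_k\ \unrhd\ K_k\ \unrhd\ K_k+K_{k+1}=L_{k+1}.$$

The case $k\ge n$ follows by reversal.

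If $m\le k<n$, let $h=m-k$. Every path starts at a height at least $h$ and ends at a height at most $h-1$. Thus $L_k=1+\nu_h^++\nu_h^-$ and $L_{k+1}=1+\nu_{h-1}^++\nu_{h-1}^-$. Moreover $\nu_h^-=\nu_{h-1}^+$, since both count the steps from $h-1$ to $h$. Therefore

$$L_k-L_{k+1}=(\nu_h^+-\nu_h^-)+(\nu_{h-1}^+-\nu_{h-1}^-),$$

and Eq. (10) completes the proof. □

In particular, every quantile of the AUC is a non-decreasing function of the accuracy. The same holds for any criterion that respects ROC dominance, such as the partial AUC, the precision at a fixed rank, the average precision or the discounted cumulative gain.

## 5 The Limit Laws of the AUC

Let $0<k<N$, and recall that $\Lambda=\kappa D^2/N^2$. For the normal approximation, we may assume $\Lambda\ge1$ and, by transposition, $a\le b$. Define

$$\varepsilon=\Lambda^{-1/2}=\frac{N}{D\sqrt\kappa},\qquad p=\frac aD\le\frac12,\qquad\xi=\frac x\kappa,\qquad Y=\frac{bt-as}{N\sqrt\kappa}=\frac{2(\xi-p)}{\varepsilon}.$$

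Note that $\kappa^{-1/2}\le\varepsilon\le1$. In Lemma 5 and Proposition 3, all implied constants are absolute.

We first show that the rescaled threshold $Y$ is nearly normal. We use Stein's method [11], applied to characteristic functions as in [13].

**Lemma 5** *Let $\gamma=4p(1-p)(1-\kappa/N)$. Then $\langle Y\rangle=O(\varepsilon)$, $\langle Y^2\rangle=\gamma+O(\varepsilon)$, and for all real $\theta$,*

$$\langle e^{i\theta Y}\rangle=e^{-\gamma\theta^2/2}+O\left(\varepsilon(|\theta|+|\theta|^3)\right). \tag{16}$$

*Proof.* Let $H=as+bt$ and $H^\pm=H\pm(b-a)$. Define

$$B^+(x)=\frac{y(b+y)(t+1)(t+2)}{H^+},\qquad B^-(x)=\frac{x(a+x)(s+1)(s+2)}{H^-},$$

with $B^+(\kappa)=B^-(0)=0$. Since $H^+(x)=H^-(x+1)$, Eq. (1) gives $Z_xB^+(x)=Z_{x+1}B^-(x+1)$. Increasing $x$ by one increases $Y$ by $\eta=2D/(N\sqrt\kappa)\le2\varepsilon$. For any function $f$, we therefore have

$$\langle(B^--B^+)f(Y)\rangle=\langle B^+\,(f(Y+\eta)-f(Y))\rangle. \tag{17}$$

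We compare $B^\pm$ with $G^+=y(b+y)t^2/H$ and $G^-=x(a+x)s^2/H$, both taken to be $0$ when $t=0$. We have $H\ge bt$ and $b\ge D/2$. If $y\ge1$, then $H^+\ge b(t+1)$. If $x\ge1$, then $H^-\ge bt/2$. Using also $x(a+x)\le t^2/4$, we obtain in these respective cases

$$|B^+-G^+|\le y(b+y)\left(\frac{3t+2}{H^+}+\frac{t}{H^+}\right)=O(N^2/D),$$

$$|B^--G^-|\le\frac{t^2}{4}\left(\frac{3s+2}{H^-}+\frac{bs^2}{HH^-}\right)=O(N^2/D).$$

In the remaining cases the differences are zero. Since $4x(a+x)=t^2-a^2$ and $4y(b+y)=s^2-b^2$, we have exactly $G^--G^+=(bt-as)/4$. Multiplying Eq. (17) by $4/(N\sqrt\kappa)$ thus gives

$$\langle(Y+O(\varepsilon))f(Y)\rangle=\left\langle\Gamma\,\frac{f(Y+\eta)-f(Y)}{\eta}\right\rangle, \tag{18}$$

where, with $\tau=t/N$,

$$\Gamma=\frac{8DB^+}{N^2\kappa}=8(1-\xi)\cdot\frac{b+y}{N}\cdot\frac{\tau^2}{p(1-\tau)+(1-p)\tau}+O(1/\kappa).$$

The last denominator is at least $\tau/2$. The last fraction, extended by $0$ at $\tau=0$, is therefore at most $2$ and is $8$-Lipschitz in $\tau$. Both $\tau$ and $(b+y)/N$ are $1$-Lipschitz in $\xi$. Hence the product is bounded and Lipschitz in $\xi\in[0,1]$, with absolute constants. At $\xi=p$ we have $\tau=p$, and the product equals $\gamma$. Thus

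$$\Gamma=O(1),\qquad\Gamma=\gamma+O(\varepsilon(1+|Y|)).$$

Taking $f=1$ in Eq. (18) gives $\langle Y\rangle=O(\varepsilon)$. Taking $f(Y)=Y$ gives $\langle Y^2\rangle=\langle\Gamma\rangle+O(\varepsilon\langle|Y|\rangle)$. This implies first $\langle Y^2\rangle=O(1)$, and then $\langle Y^2\rangle=\gamma+O(\varepsilon)$. Taking $f(Y)=e^{i\theta Y}$ shows that $\psi(\theta)=\langle e^{i\theta Y}\rangle$ satisfies

$$\psi'(\theta)=-\gamma\theta\psi(\theta)+O(\varepsilon(1+\theta^2)).$$

Multiplying by $e^{\gamma\theta^2/2}$ and integrating from $0$ proves Eq. (16). □

**Proposition 3** *Let $\Phi$ be the standard normal distribution function. There is an absolute constant $C_0$ such that, for all $m,n,k$ with $\Lambda>0$,*

$$\sup_z\left|\Pr\left[\frac{A-\langle A\rangle}{\sigma(A)}\le z\right]-\Phi(z)\right|\le\frac{C_0}{\sqrt\Lambda}. \tag{19}$$

*For $\Lambda\ge1$, with $\chi=\max\{0,(m-k)(n-k)\}/D^2$,*

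$$\sigma^2(A)=\frac{N\kappa(N-\kappa)}{12m^2n^2}\,(1-12\chi^2)\left(1+O(\Lambda^{-1/2})\right). \tag{20}$$

*Proof.* By Eq. (2),

$$V:=\frac{U-u(p\kappa)}{N\sqrt\kappa}=\lambda Y+\frac{W}{N\sqrt\kappa},\qquad\lambda=\frac{n-m}{4D},\quad|\lambda|\le\frac14.$$

For a fixed $x$, the second term has variance

$$\omega=\frac1{12}\left[\xi\,\frac{a+x}{N}\,\frac{t+1}{N}+(1-\xi)\,\frac{b+y}{N}\,\frac{s+1}{N}\right].$$

This is a bounded Lipschitz function of $\xi$, with absolute constants. Let $\omega_0$ be its value at $\xi=p$. Then $\omega=\omega_0+O(\varepsilon|Y|)$, and

$$\omega_0=\tfrac1{12}(1-\kappa/N)\left(p^3+(1-p)^3\right)+O(1/N),\qquad\omega_0\ge\tfrac1{96}.$$

Put $\sigma_0^2=\omega_0+\lambda^2\gamma$. By Lemma 5,

$$\langle V\rangle=O(\varepsilon),\qquad\sigma^2(V)=\sigma_0^2+O(\varepsilon). \tag{21}$$

The ratio $(n-m)^2/D^2$ equals $(1-2p)^2$ if $(m-k)(n-k)>0$, and $1$ otherwise. Hence $12\sigma_0^2=(1-\kappa/N)(1-12\chi^2)+O(1/N)$. Since $\chi\le1/4$, this proves Eq. (20).

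Let $\phi_x$ be the characteristic function of $W/(N\sqrt\kappa)$ at fixed $x$, and let $|\theta|\le1/\varepsilon\le\sqrt\kappa$. If $\omega\ge\omega_0/2$, Eq. (3) and the mean value theorem give

$$\phi_x(\theta)-e^{-\omega_0\theta^2/2}=O\left(\theta^4/\kappa+\varepsilon|Y|\theta^2\right)e^{-\omega_0\theta^2/4}.$$

The event $\omega<\omega_0/2$ has probability $O(\varepsilon^2)$, by Chebyshev's inequality for $Y$. On that event the same difference is $O(|\theta|)$, since both laws have bounded second moments. Now $\langle e^{i\theta V}\rangle=\langle e^{i\theta\lambda Y}\phi_x(\theta)\rangle$, so Lemma 5 yields

$$\langle e^{i\theta V}\rangle-e^{-\sigma_0^2\theta^2/2}=O\left(\varepsilon(|\theta|+\theta^4)e^{-\omega_0\theta^2/4}+\varepsilon^2|\theta|\right).$$

Esseen's smoothing inequality [7, XVI.3] bounds $\sup_z|\Pr[V\le z]-\Phi(z/\sigma_0)|$ by an absolute constant times

$$\int_{-1/\varepsilon}^{1/\varepsilon}\left|\langle e^{i\theta V}\rangle-e^{-\sigma_0^2\theta^2/2}\right|\frac{d\theta}{|\theta|}+\frac{\varepsilon}{\sigma_0}=O(\varepsilon).$$

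If $\varepsilon$ is below a suitable absolute constant, Eq. (21) shows that standardizing by the exact mean and variance adds only $O(\varepsilon)$. For all larger $\varepsilon$, Eq. (19) holds by increasing $C_0$. □

It remains to describe the AUC when $\Lambda$ stays bounded. We no longer assume $\Lambda\ge1$ or $a\le b$.

**Proposition 4** *Along any sequence of triples $(m,n,k)$ with $m,n\ge1$, $0<k<N$ and $N\to\infty$, the standardized AUC converges in law to the standard normal if and only if $\Lambda\to\infty$. If $\Lambda$ stays bounded, some subsequence falls under one of the following cases.*

*(i) $\kappa$ is constant, $a/N\to p$ and $(n-m)/N\to d$. Then $(U-u(0))/N$ converges in law to a sum of $\kappa$ independent copies of a variable $X$. With probability $p$, $X$ is uniform on $[\frac{d-p}2,\frac{d+p}2]$. Otherwise it is uniform on $[-\frac{1-p}2,\frac{1-p}2]$.*

*(ii) $(m-k)/\sqrt N\to\alpha$ and $(n-k)/\sqrt N\to\beta$. Let $\ell(\tau)=(1-\tau)\alpha+\tau\beta$ and $g(\tau)=\tau(1-\tau)$. Then, in law,*

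$$\sqrt N\left(A-\tfrac12\right)\longrightarrow\ell(T)+G\sqrt{\tfrac13-g(T)}, \tag{22}$$

*where $G$ is standard normal, and $T$ is independent of $G$ with density proportional to $g^{-1/2}e^{-\ell^2/(2g)}$ on $(0,1)$.*

*In both cases the mean and the variance converge to those of the limit, which is neither degenerate nor normal.*

*Proof.* Suppose that $\Lambda$ is bounded. If $\kappa$ has a bounded subsequence, we can extract case (i). Otherwise $\kappa\to\infty$, which forces $\kappa/N\to1/2$ and $D=O(\sqrt N)$, and we can extract case (ii).

In case (i), $Z_x/N^\kappa\to p^x(1-p)^y/(x!\,y!)$. So $x$ converges to a binomial variable with parameters $\kappa$ and $p$. For a fixed $x$, we have $(u(x)-u(0))/N\to dx/2$. By Eq. (4), the characteristic function of $W/N$ tends to

$$\operatorname{sinc}(p\theta/2)^x\,\operatorname{sinc}((1-p)\theta/2)^y.$$

This identifies the limit. The variables are uniformly bounded, so their moments converge. The limit is bounded and has a density, so it is neither normal nor degenerate.

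In case (ii), the de Moivre–Laplace theorem gives, uniformly for $\tau=t/N$ in compact subsets of $(0,1)$,

$$2^{-N}Z_x\sim\frac{2}{\pi N\sqrt{g(\tau)}}\exp\left(-\frac{\alpha^2}{2\tau}-\frac{\beta^2}{2(1-\tau)}\right).$$

The bound $2^{-N}Z_x=O\bigl(((t+1)(s+1))^{-1/2}\bigr)$ shows that no mass escapes to the endpoints. Since $\alpha^2/\tau+\beta^2/(1-\tau)=\ell^2/g+(\alpha-\beta)^2$, the variable $t/N$ converges in law to $T$.

By Eq. (2) and $mn\sim N^2/4$, the conditional mean of $\sqrt N(A-\frac12)$ is $\ell(\tau)+o(1)$ and its conditional variance is $\frac13-g(\tau)+o(1)$, uniformly in $x$. The first two moments therefore converge. Eq. (3), applied at arguments of order $N^{-3/2}$, gives Eq. (22).

The moment generating function of this limit is $e^{\theta^2/6}I(\theta)$, where

$$I(\theta)=\mathrm E\,e^{\theta\ell(T)-\theta^2g(T)/2}=\text{const}\cdot\int_0^1g^{-1/2}\exp\left(-\frac{(\ell-\theta g)^2}{2g}\right)d\tau.$$

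By dominated convergence, $I(\theta)\to0$ as $\theta\to+\infty$ and as $\theta\to-\infty$. Also $\log I(\theta)=o(\theta^2)$, because $\ell$ is bounded and $\Pr[g(T)<\delta]>0$ for every $\delta>0$. If the limit were normal or degenerate, $\log I$ would be a polynomial of degree at most two, and hence affine. But an affine function cannot tend to $-\infty$ in both directions.

Thus the standardized AUC has a non-normal subsequential limit whenever $\Lambda\not\to\infty$. Proposition 3 gives the converse. □

Case (i) also shows that the exponent in Eq. (19) is optimal. Fix $k$, take $n=2m$ and let $m\to\infty$. Then $\Lambda\to k$ and $p=d=1/3$. The limit law is continuous, so the left side of Eq. (19) tends to the Kolmogorov distance between $\Phi$ and the standardized sum of $k$ copies of $X$. The variable $3X$ has a density, and its first three moments are $1/6$, $1/3$ and $1/12$. Its third cumulant is thus $-2/27\ne0$. By the one-term Edgeworth expansion [7, XVI.4], the distance is asymptotic to a positive multiple of $k^{-1/2}$ as $k\to\infty$.

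## 6 Conclusion

We have described the distribution of the AUC at a fixed number of errors, for all class sizes and all error rates. One ratio of binomial sums determines every moment. Fewer errors give a stochastically higher ROC curve, and hence a stochastically better value of every monotone ranking criterion.

The quantity $\Lambda$ acts as an effective sample size for the normal approximation. For fixed class proportions and a fixed error rate in $(0,1)$, the approximation error is $O(N^{-1/2})$, unless the classes are even and the error rate is $1/2$. In general, normality fails in exactly two situations: when $\kappa$ stays bounded, and when $m$, $n$ and $k$ all lie within $O(\sqrt N)$ of $N/2$.

As in [4], these results assume equiprobable classifications. Their extension to models in which errors concentrate near the threshold is left open.

## Footnotes

¹ The deviation bounds of Agarwal et al. [1] concern a different source of randomness, the sampling of the examples. The number of visits of a lattice path to a level, which plays the role of a weight here, is studied for its own sake by Banderier and Wallner [3].

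² For $m=1$, $n=3$ and $k=2$, reversal shows that the mean is $1/2$, as given by our Eq. (8). Eq. (13) of [4] gives $3/16$. The plots of [4] use only $k\le\min(m,n)$, where that formula is correct.
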